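# Reporting Delays Identify Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary right-censored data cannot reveal whether the event time and the censoring time are dependent. We show that this changes when events are reported after an independent delay. We model the two times by an Archimedean copula and leave the generator, both margins and the delay distribution unspecified. No covariate is used. Given a non-degenerate shared frailty, or any other analytic and non-exponential generator, all four functions are identified on an arbitrarily short window, unless the delay distribution belongs to an explicit two-parameter family. An example with the Frank copula shows that this dimension is sharp. Outside the exceptional family, a minimum-distance estimator converges at a polynomial rate that approaches $n^{-1/2}$ as smoothness increases. With unlimited follow-up and a bounded baseline censoring hazard, shared-frailty models are identified without exception.

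## 1 Introduction

Most of survival analysis assumes that censoring is independent of the event time. The assumption fails when an unobserved risk factor drives both the event and withdrawal. Standard data cannot detect this failure, because every observed distribution is reproduced by a model with independent censoring (Tsiatis, 1975).

Existing remedies supply the missing information in one of three ways. The first is to fix the copula (Zheng and Klein, 1995; Rivest and Wells, 2001). The second is to restrict the margins (Czado and Van Keilegom, 2023; Wang, 2023; Deresa and Van Keilegom, 2024; arXiv:2612.26717). The third is to use covariates (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). The result closest to ours is that of Tedesco (2026). It identifies an unspecified Archimedean generator and both margins from a covariate that affects the censoring margin alone.

Reporting delays are usually treated as a further loss of information (Buchardt et al., 2025). Shikuri and Fujisawa (2025) study right-censored reporting delays, in which an event time is learned only if its report precedes censoring. They assume that the event time, the delay and the censoring time are mutually independent given covariates, and they prove consistency for parametric models. They also show that a finite window reveals the event and delay densities only through their product, and they propose transfer learning for short windows.

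We ask whether independence between the event and censoring times is needed in their observation scheme. An individual whose event is still unreported remains exposed to censoring. The reports therefore carry information about censoring *after* the event, which standard data lack. If the delay distribution were known, the problem would reduce to that of semi-competing risks, where copula models are estimable (Fine et al., 2001; Wang, 2003; Heuchenne et al., 2011). The difficulty is that it is unknown: late reports may be scarce because delays are short, or because censoring is heavy after the event.

In this study, we show that these two explanations can be separated. A Riccati equation reduces the four unknown functions to two unknown numbers, and a Volterra equation then determines the numbers for all but a two-parameter family of delays (Theorem 1). To our knowledge, this is the first identification result for dependent censoring that uses no covariate, no parametric copula, no parametric margin, and no observation of both times for any individual. We also give a convergence rate (Theorem 2), a result without exceptions for unlimited follow-up (Theorem 3), and a sharpness example (Proposition 4). Appendix A contains the proofs.

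## 2 Standard Dependent Censoring

This section fixes the model for the event time $T_1$ and the censoring time $C$. Covariates are omitted; if present, the identification results apply conditionally on them. Let $\tau\in(0,\infty)$ be the administrative censoring time, let $\Delta=\{0\le z\le y\le\tau\}$, and write $\mathcal D=\partial_z+\partial_y$. Subscripts $z$ and $y$ denote partial derivatives.

**Assumption 1.** For $z,y\in[0,\tau]$,
$$J(z,y):=\Pr(T_1>z,\,C>y)=\psi\bigl(A(z)+B(y)\bigr).$$
The functions $A,B\in C^3[0,\tau]$ vanish at $0$ and have positive derivatives. With $x_\tau=A(\tau)+B(\tau)$, the generator $\psi\in C^3[0,x_\tau]$ satisfies $\psi(0)=1$, $\psi'(0)=-1$, $\psi>0$ and $\psi'<0<\psi''$.

The condition $\psi'(0)=-1$ fixes a common scale. Every such triple comes from a bivariate distribution: extend $A$ and $B$ linearly, and give $\psi$ an exponential tail with matching value and slope. The main example is a shared frailty $W>0$ with $EW=1$ and $EW^3<\infty$. Given $W$, the two times are independent with hazards $WA'$ and $WB'$, and $\psi(x)=Ee^{-xW}$.

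Define
$$q=-J_z,\qquad p=-J_y,\qquad m=-\psi''/\psi',$$
$$a(z,y)=A'(z)\,m\bigl(A(z)+B(y)\bigr),\qquad b(z,y)=B'(y)\,m\bigl(A(z)+B(y)\bigr).$$
Thus $b=-\partial_y\log q$ is the censoring hazard given $T_1=z$, and $a=-\partial_z\log p$ is the event hazard given $C=y$.

Without delays, the data determine only $q(t,t)$ and $p(t,t)$, and every strict generator fits these with suitable margins (Rivest and Wells, 2001). In contrast, $J$ on the triangle $\Delta$ determines $(\psi,A,B)$. The classical factorization $p/q=B'(y)/A'(z)$ gives
$$B'(y)=q(0,0)\frac{p(0,y)}{q(0,y)},\qquad A'(z)=B'(\tau)\frac{q(z,\tau)}{p(z,\tau)},\qquad \psi\bigl(A(t)+B(t)\bigr)=J(t,t).\tag{1}$$
In particular, $J$ on $\Delta$ determines the survival function $\psi(A(t))$ of the event.

## 3 Dependent Censoring under Right-Censored Reporting Delays

### 3.1 Problem Setting

The event is reported at time $T_1+T_2$. We observe $Y=\min\{T_1+T_2,C,\tau\}$ and $V=\mathbb I(T_1+T_2\le\min\{C,\tau\})$. We observe $Z=T_1$ only when $V=1$.

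**Assumption 2.** The delay $T_2$ is independent of $(T_1,C)$. Its distribution function $F_2$ has a density $f_2$ that is positive almost everywhere on $(0,\tau)$.

A *model* is a quadruple $\theta=(\psi,A,B,F_2)$ satisfying Assumptions 1 and 2, with $F_2$ restricted to $[0,\tau]$. Two models are *equivalent* if they give the same distribution of the observations. A model is *identified* if no other model is equivalent to it. A tilde marks the quantities of a second model.

Let $Q(z,y)=J(0,y)-J(z,y)$, and define the Volterra operator
$$\mathcal K\phi(y)=\int_0^yQ(y-u,y)\,\phi(u)\,du.$$

**Lemma 1.** *(i) The subdensity $g$ of $(Z,Y)$ on $\{V=1\}$ and the function $R(y)=\Pr(Y\ge y)$ characterize the observed distribution. They are*
$$g(z,y)=q(z,y)f_2(y-z),\qquad R(y)=J(0,y)-\int_0^yq(z,y)F_2(y-z)\,dz.\tag{2}$$

*(ii) For equivalent models, the function $r(u)=\tilde q(0,u)/q(0,u)$ satisfies*
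$$\tilde q(z,y)=r(y-z)q(z,y)\text{ on }\Delta,\qquad f_2=r\tilde f_2\text{ a.e.},\qquad \tilde J(0,\cdot)-J(0,\cdot)=\mathcal K(r'\tilde F_2).\tag{3}$$
*Equivalent models share $M:=\mathcal D\log q$ on $\Delta$, $p_0:=p(0,0)$ and $\sigma:=\partial_y\log p(0,0)$.*

*(iii) $\mathcal K$ is an isomorphism from $C[0,\tau]$ onto $\{D\in C^2[0,\tau]:D(0)=D'(0)=0\}$.*

The triple $(M,p_0,\sigma)$ is therefore observable, and it does not involve the delay distribution.

### 3.2 Identification

We first show that $(M,p_0,\sigma)$ leaves only two numbers undetermined. For $\xi=(\xi_1,\xi_2)\in(0,\infty)^2$, put
$$\alpha_\xi=\xi_1+\xi_2+M(0,0),\qquad \gamma_\xi=M_z(0,0)+\xi_1\Bigl(\xi_1+M(0,0)-\sigma-\frac{M_y(0,0)}{\xi_2}\Bigr),$$
and $w_\xi(y)=\alpha_\xi-M(0,y)$. Consider the Riccati equation
$$w_\xi\,a_\xi'=(w_\xi-a_\xi)\bigl(\gamma_\xi-M_z(0,y)-\alpha_\xi a_\xi\bigr),\qquad a_\xi(0)=\xi_1.\tag{4}$$
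Set $b_\xi=w_\xi-a_\xi$. Let $\Omega$ be the open set of $\xi$ for which (4) has a solution on $[0,\tau]$ with $a_\xi,b_\xi>0$. This solution is unique because $w_\xi>0$. For $\xi\in\Omega$ and $(z,y)\in\Delta$, define
$$\begin{aligned}
q_\xi(z,y)&=\frac{p_0\xi_1}{\xi_2}\exp\Bigl(-\int_0^{y-z}b_\xi(t)\,dt+\int_0^zM(t,t+y-z)\,dt\Bigr),\\
p_\xi(y)&=q_\xi(0,y)\frac{b_\xi(y)}{a_\xi(y)},\qquad J_\xi(z,y)=1-\int_0^yp_\xi(t)\,dt-\int_0^zq_\xi(t,y)\,dt.
\end{aligned}\tag{5}$$

**Proposition 1.** *For every model with observables $(M,p_0,\sigma)$, the point $\xi=(a(0,0),b(0,0))$ lies in $\Omega$. Moreover, $a(0,\cdot)=a_\xi$, $b(0,\cdot)=b_\xi$, and $J=J_\xi$ on $\Delta$.*

Now fix the true $(\psi,A,B)$ and denote its point by $\xi^*$. For $\xi\in\Omega$, let
$$\delta_\xi=b_\xi-b_{\xi^*},\qquad \phi_\xi=\mathcal K^{-1}\bigl(J_\xi(0,\cdot)-J(0,\cdot)\bigr),\qquad \Phi_\xi(u)=\int_0^u\phi_\xi(t)\,dt.$$
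The function $\phi_\xi$ is well defined because $p_\xi\in C^1$ and $p_\xi(0)=p_0$. The map $\xi\mapsto a_\xi\in C^1[0,\tau]$ is continuously differentiable, and hence so is $\xi\mapsto(\delta_\xi,\phi_\xi)\in C^1[0,\tau]\times C[0,\tau]$. Write $(\dot\delta_e,\dot\phi_e)$ for its derivative at $\xi^*$ in the direction $e$.

We call $F_2$ *exceptional* if one of the following identities holds on $[0,\tau]$:
$$\phi_\xi+\delta_\xi\,(F_2+\Phi_\xi)=0\quad\text{for some }\xi\in\Omega\setminus\{\xi^*\},\tag{6}$$
$$\dot\phi_e+\dot\delta_e\,F_2=0\quad\text{for some unit vector }e\in\mathbb R^2.\tag{7}$$
Equation (7) is the limit of (6) as $\xi\to\xi^*$. It is needed only for estimation.

**Assumption 3.** The true $m$ is real-analytic and non-constant on $(0,x_\tau)$.

This holds for every non-degenerate frailty. Indeed, $-m'(x)$ is the variance of $W$ after its distribution is reweighted by $We^{-xW}$. The assumption also allows negative dependence, as in the Frank family.

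**Theorem 1.** *Let the true model satisfy Assumptions 1–3.*

1. *If $F_2$ is not exceptional, then $(\psi,A,B,F_2)$ is identified among all models satisfying Assumptions 1 and 2.*
2. *Each $\xi$ in (6), and each $e$ in (7), yields at most one exceptional $F_2$.*
3. *Suppose that $F_2$ is drawn at random, and that $(F_2(u_1),F_2(u_2),F_2(u_3))$ has a Lebesgue density for all $(u_1,u_2,u_3)$ in a nonempty open subset of $(0,\tau)^3$. Then $F_2$ is almost surely not exceptional.*
4. *If the true $\psi,A,B$ extend analytically to neighborhoods of their domains, then so does every exceptional $F_2$.*

The window $\tau$ can be arbitrarily short. Part 3 covers, for example, almost every delay whose hazard is a positive quadratic polynomial. Part 4 applies to a gamma frailty with constant or Gompertz baseline hazards. There it gives identification for every lognormal delay, every gamma or Weibull delay with non-integer shape, and every piecewise-exponential delay whose rate changes in $(0,\tau)$. These parametric forms describe only the truth; the competing models remain nonparametric.

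The requirement that $m$ be non-constant cannot be removed.

**Proposition 2.** *If $m$ is constant, the model is not identified for any $F_2$.*

Independent censoring is the case $m\equiv1$, where Proposition 2 is the product ambiguity noted by Shikuri and Fujisawa (2025). Among the frailty models of Section 2, independence is thus the only case in which a generic delay fails to identify the event distribution.

### 3.3 Estimator Formulation

Fix an integer $k\ge3$ and $L>1$. Let $\Theta$ be the set of models in which the $C^{k+1}$ norms of $\psi,A,B$ and the $C^k$ norm of $f_2$ are at most $L$, and $A',B',\psi,-\psi',\psi'',f_2\ge1/L$. For distributions of the observations, let
$$\rho(P,P')=\sup_E|P(E)-P'(E)|,$$
where $E$ ranges over the events $\{Y\ge y\}$ and $\{V=1,Z\le z,Y\le y\}$. Let $P_n$ be the empirical distribution of $n$ independent observations. Let $\hat\theta$ minimize $\rho(P_{\tilde\theta},P_n)$ over $\tilde\theta\in\Theta$ to within $1/n$.

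**Theorem 2.** *Suppose that the true model $\theta$ lies in $\Theta$ and that its $F_2$ is not exceptional. There is a constant $K=K(\theta,k,L,\tau)$ such that, for all $\tilde\theta\in\Theta$,*
$$\sup_{[0,\tau]^2}|\tilde J-J|+\sup_{[0,\tau]}|\tilde F_2-F_2|\le K\,\rho(P_{\tilde\theta},P_\theta)^{(k-2)/(k+2)}.\tag{8}$$
*For $\tilde\theta=\hat\theta$, the left-hand side is $O_p\bigl(n^{-1/2+2/(k+2)}\bigr)$.*

The bound covers the whole square, so it includes the event survival function $J(t,0)$. We do not claim that the exponent is optimal, or that $K$ stays bounded near independence.

## 4 Transfer Learning under Dependent Censoring

Shikuri and Fujisawa (2025) supplement a short target window with a source domain that has no administrative censoring. We show that this design removes all exceptions, even if censoring is dependent in both domains.

**Assumption 4.** In the source domain, $\tau=\infty$. Given a frailty $W\in(0,\infty)$, the times $T_1$ and $C$ are independent with cumulative hazards $WA$ and $WB$. The functions $A,B$ are continuous, vanish at $0$, tend to infinity, and have positive continuous derivatives on $(0,\infty)$. Moreover, $\limsup_{y\to\infty}B'(y)<\infty$. The delay is independent of $(W,T_1,C)$ and has a probability density that is positive almost everywhere on $(0,\infty)$.

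**Theorem 3.** *Among models satisfying Assumption 4, the observed distribution determines $F_2$. It also determines $A$, $B$ and the distribution of $W$, up to the rescaling $(W,A,B)\mapsto(W/c,cA,cB)$.*

No moment of $W$ is required, and $W$ may be degenerate. Only a small part of this information has to be transferred.

**Proposition 3.** *Under Assumptions 1 and 2, two equivalent models are equal if $f_2(u)/\tilde f_2(u)=1+o(u)$ as $u\downarrow0$.*

For delay densities that are positive and differentiable at zero, the two domains therefore need to share only $f_2(0)$ and $f_2'(0)$. Their copulas, event hazards and censoring hazards may all differ.

## 5 An Exact Example

This section shows that the two-dimensional exception in Theorem 1 does occur. For $0<\beta<h$, put $\kappa=h+\beta$, $\eta=h/\beta$ and
$$J_{h,\beta}(z,y)=1-\frac1{h-\beta}\log\frac{e^{\kappa z}+\eta e^{\kappa y}}{\eta+e^{\kappa y}}.\tag{9}$$
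On a short window, this law satisfies Assumptions 1 and 3. Up to the common scale, its components are
$$\psi(x)=1-\frac{\log\bigl(\eta-(\eta-1)e^{-x}\bigr)}{h-\beta},\qquad e^{-A(z)}=\frac{\eta^2-e^{\kappa z}}{\eta^2-1},\qquad e^{B(y)}=\frac{\eta+e^{\kappa y}}{\eta+1}.$$
The choice $h=\vartheta/(1-e^{-\vartheta})$, $\beta=he^{-\vartheta}$ gives the Frank copula with parameter $\vartheta>0$, which is a frailty model.

**Proposition 4.** *Fix $(h,\beta)$. On a sufficiently short window, identification of (9) fails for a family of delays whose values $(f_2(0),f_2'(0))$ fill an open subset of $\mathbb R^2$. Moreover, any two distinct positive Frank parameters occur in a pair of equivalent models on some window.*

## 6 Conclusion

An independent reporting delay makes Archimedean dependent censoring identifiable, even when the delay distribution is unknown. On a finite window this holds outside an exceptional family of sharp dimension two, and a source domain with unlimited follow-up removes the exception. The results rely on the independence of the delay, and on the same censoring model continuing to hold after an unreported event. Optimal rates and a practical algorithm remain open.

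## References

- Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. B* 65, 701–710.
- Buchardt, K., Furrer, C. and Sandqvist, O. (2025). Estimation for multistate models subject to reporting delays and incomplete event adjudication with application to disability insurance. *Ann. Appl. Stat.* 19, 2782–2802.
- Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.
- Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* 119.
- Fine, J. P., Jiang, H. and Chappell, R. (2001). On semi-competing risks data. *Biometrika* 88, 907–919.
- Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.
- Heuchenne, C., Laurent, S., Legrand, C. and Van Keilegom, I. (2011). Likelihood based inference for semi-competing risks. ISBA Discussion Paper 2011/22.
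- *Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation* (2026). arXiv:2612.26717.
- Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.* 79, 138–155.
- Shikuri, Y. and Fujisawa, H. (2025). Learning survival models with right-censored reporting delays. arXiv:2510.04421.
- Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
- Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.
- Wang, A. (2023). The identifiability of copula models for dependent competing risks data with exponentially distributed margins. *Statist. Sinica* 33, 983–1001.
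- Wang, W. (2003). Estimating the association parameter for copula models under dependent censoring. *J. R. Stat. Soc. B* 65, 257–273.
- Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.

## Appendix A Proofs

### A.1 Proof of Lemma 1

(i) We have $\Pr(T_1\in dz,\,C>y)=q(z,y)\,dz$. Independence of $T_2$ gives the formula for $g$. It also gives the formula for $R$, since $R(y)=\Pr(C>y)-\Pr(C>y,\,T_1+T_2\le y)$. The distribution of $Y$ on $\{V=0\}$ follows from $g$ and $R$ by subtraction.

(ii) Suppose that $g=\tilde g$ almost everywhere. For almost every $u$, the ratio $\tilde q(z,z+u)/q(z,z+u)$ equals $f_2(u)/\tilde f_2(u)$ for almost every $z$. The ratio is continuous, so it is free of $z$ for every $u$. This proves the first two identities in (3). Since $r\in C^2$, they imply
$$(r\tilde F_2-F_2)(u)=\int_0^ur'(t)\tilde F_2(t)\,dt.\tag{10}$$
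The equality $\tilde R=R$ and Fubini's theorem now give
$$\tilde J(0,y)-J(0,y)=\int_0^yq(z,y)\,(r\tilde F_2-F_2)(y-z)\,dz=\mathcal K(r'\tilde F_2)(y).\tag{11}$$
The right-hand side is $o(y^2)$, because $Q(z,y)=O(z)$ and $\tilde F_2(0+)=0$. Hence $p_0$ and $\sigma$ agree. Finally, $\tilde M=M$ because $\mathcal D$ annihilates functions of $y-z$.

(iii) We have $Q(0,y)=0$ and $\mathcal DQ(0,y)=q(0,y)$. Hence $\mathcal K\phi$ and its derivative vanish at $0$, and
$$(\mathcal K\phi)''(y)=q(0,y)\phi(y)+\int_0^y\mathcal D^2Q(y-u,y)\,\phi(u)\,du.\tag{12}$$
Since $q(0,y)>0$, the right-hand side is a Volterra operator of the second kind with a continuous kernel. It has a bounded inverse on $C[0,\tau]$. ∎

### A.2 Proof of Proposition 1

Let $\alpha(z)=A''(z)/A'(z)$. Direct differentiation gives
$$\partial_z\log q=\alpha-a,\qquad \partial_y\log q=-b,\qquad a_y=b_z=A'B'm'.$$
Therefore
$$M=\alpha-a-b,\qquad \mathcal Da=\alpha'-M_z,\qquad \mathcal Db=-M_y.\tag{13}$$
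We also have $\mathcal Da-\alpha a=A'(A'+B')m'$. Multiplying by $b=B'm$ yields
$$(a+b)\,a_y=b\,(\alpha'-M_z-\alpha a).\tag{14}$$

It remains to evaluate $\alpha(0)$ and $\alpha'(0)$. The first identity in (13) gives $\alpha(0)=\alpha_\xi$, and then $(a+b)(0,\cdot)=w_\xi$. Next, $\mathcal D\log(b/a)=B''/B'-\alpha$ and $\partial_y\log p=B''/B'-b$. At the origin, these identities and (13) give
$$-\frac{M_y}{\xi_2}-\frac{\alpha'(0)-M_z}{\xi_1}=\sigma+\xi_2-\alpha_\xi=\sigma-\xi_1-M.$$
Thus $\alpha'(0)=\gamma_\xi$, and (14) at $z=0$ is exactly (4). Consequently $\xi\in\Omega$, $a(0,\cdot)=a_\xi$ and $b(0,\cdot)=b_\xi$.

Since $p/q=b/a$, we have $q(0,0)=p_0\xi_1/\xi_2$. Integrate $\partial_y\log q=-b$ along $z=0$, and then $\mathcal D\log q=M$ along the diagonals. This gives $q=q_\xi$ on $\Delta$. Hence $p(0,\cdot)=p_\xi$ and $J=J_\xi$. ∎

### A.3 Proof of Theorem 1

**Part 1.** Let $\tilde\theta$ be equivalent to the true model. By Lemma 1 and Proposition 1, $\tilde J=J_\xi$ on $\Delta$ for some $\xi\in\Omega$, and $r'/r=-\delta_\xi$. Equations (3) and (10) give $\phi_\xi=r'\tilde F_2$ and $\Phi_\xi=r\tilde F_2-F_2$. Therefore
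$$\phi_\xi=-\delta_\xi\,r\tilde F_2=-\delta_\xi\,(F_2+\Phi_\xi).$$
Since $F_2$ is not exceptional, $\xi=\xi^*$. Then $\tilde J=J$ on $\Delta$, so $r=1$ and $\tilde F_2=F_2$. By (1), $\tilde\theta=\theta$.

**Part 2.** We show that $\{\delta_\xi\ne0\}$ is dense in $[0,\tau]$ whenever (6) holds, and that $\{\dot\delta_e\ne0\}$ is dense whenever (7) holds. On these sets,
$$F_2=-\Phi_\xi-\phi_\xi/\delta_\xi\qquad\text{or}\qquad F_2=-\dot\phi_e/\dot\delta_e,\tag{15}$$
respectively. Continuity then determines $F_2$.

In this part, write $a,b,w$ for $a_{\xi^*},b_{\xi^*},w_{\xi^*}$. By Assumption 3, $a=A'(0)\,m\circ B$ is not constant. Put
$$c_0=\alpha_\xi-\alpha_{\xi^*}=(\xi_1-\xi_1^*)+(\xi_2-\xi_2^*),\qquad c_1=\gamma_\xi-\gamma_{\xi^*}.$$
Then $w_\xi=w+c_0$ and $a_\xi=a+c_0-\delta_\xi$. Subtracting the two Riccati equations gives
$$w_\xi\,\delta_\xi'=b\,\Gamma_\xi-N_\xi\,\delta_\xi,\tag{16}$$
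where
$$N_\xi=\alpha_\xi(b-a_\xi)+\gamma_\xi-M_z(0,\cdot),\qquad \Gamma_\xi=c_0(\alpha_\xi+\mu)-c_1,$$
$$\mu=a+\frac{a'}{b}=A'(0)\Bigl(m+\frac{m'}m\Bigr)\circ B.$$

Suppose that (6) holds and that $\delta_\xi$ vanishes on an interval. By (16), $\Gamma_\xi$ vanishes there too. Since $\Gamma_\xi$ is an analytic function of $B(y)$, it vanishes on all of $[0,\tau]$. Equation (16) is then linear and homogeneous in $\delta_\xi$, with continuous coefficients, so $\delta_\xi\equiv0$.

In particular, $\xi_2=\xi_2^*$. Moreover, (6) gives $\phi_\xi=0$, and hence $p_\xi=p_{\xi^*}$. By (5),
$$1=\frac{p_\xi}{p_{\xi^*}}=\frac{\xi_1}{\xi_1^*}\cdot\frac{a}{a+c_0}.$$
As $a$ is not constant, $c_0=0$. Thus $\xi=\xi^*$, a contradiction.

Now suppose that (7) holds and that $\dot\delta_e$ vanishes on an interval. Differentiating (16) at $\xi^*$ gives
$$w\,\dot\delta_e'=b\bigl(\dot c_0(\alpha_{\xi^*}+\mu)-\dot c_1\bigr)-N_{\xi^*}\dot\delta_e.$$
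The same argument yields $\dot\delta_e\equiv0$. Hence $e_2=\dot\delta_e(0)=0$ and $\dot\phi_e=0$. The derivative of $\log p_\xi$ in the direction $e$ must then vanish. By (5), this derivative equals $e_1(1/\xi_1^*-1/a)$. So $e_1=0$, again a contradiction.

**Part 3.** Fix a rational triple $(u_1,u_2,u_3)$ in the given open set. The set of $\xi\in\Omega$ with $\delta_\xi(u_j)\neq0$ for all $j$ is open in $\mathbb R^2$. Evaluating the first formula in (15) at the three points defines a $C^1$ map from this set to $\mathbb R^3$, whose image is Lebesgue null. The same holds for the second formula as a function of $e$.

The sets in Part 2 are open and dense. Every exceptional $F_2$ therefore takes its values in one of these null sets at some rational triple. A countable union bound finishes the proof.

**Part 4.** Equation (4) and its linearization have analytic coefficients. Hence $\delta_\xi$, $p_\xi$ and their derivatives with respect to $\xi$ are analytic near $[0,\tau]$. The functions $\phi_\xi$ and $\dot\phi_e$ solve (12) with an analytic kernel and analytic data. After the substitution $u=ty$, the Picard iterates converge uniformly on a thin convex complex neighborhood of $[0,\tau]$, so these solutions are analytic as well.

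By (15), $F_2$ agrees with a meromorphic function on a dense set. That function has no pole in $[0,\tau]$, because $F_2$ is bounded. ∎

### A.4 Proof of Proposition 2

For constant $m$, we have $\psi(x)=1-(1-e^{-mx})/m$ and $q=A'e^{-mA}e^{-mB}$. Take $c>1$ close to $1$. Keep $B$ and the formula for $\psi$, and define
$$e^{-m\tilde A}=1-c\,(1-e^{-mA}),\qquad \tilde F_2=F_2/c\quad\text{on }[0,\tau].$$
This is a model with $\tilde q=cq$ and $\tilde J(0,\cdot)=J(0,\cdot)$. By (2), it is equivalent to the original model. ∎

### A.5 Proof of Theorem 2

Write $\rho=\rho(P_{\tilde\theta},P_\theta)\le1$. If $\rho=0$, Part 1 of Theorem 1 applies, since its proof does not use Assumption 3. So assume $\rho>0$. The constant $K$ may change from line to line.

**Step 1: interpolation.** We claim that
$$\varepsilon:=\|\tilde g-g\|_{C^2(\Delta)}+\|\tilde R-R\|_{C^2[0,\tau]}\le K\rho^{(k-2)/(k+2)}.\tag{17}$$
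Let $D$ be either difference, viewed as a function on $\Delta$. By (2), $\|D\|_{C^k}\le K$. The integral of $D$ over any axis-parallel rectangle in $\Delta$ is at most $K\rho$ in absolute value.

Fix $x\in\Delta$ and $0<\ell\le\tau/2$. There is an axis-parallel square of side $\ell$ in $\Delta$ within distance $3\ell$ of $x$. Over each subrectangle of this square, the Taylor polynomial of $D$ at $x$ of degree $k-1$ has integral at most $K(\rho+\ell^{k+2})$ in absolute value. Rescale the square and use the equivalence of norms on polynomials of this degree. We obtain
$$|\partial^jD(x)|\le K\ell^{-|j|-2}(\rho+\ell^{k+2})\qquad(|j|\le2).$$
The choice $\ell=(\tau/2)\rho^{1/(k+2)}$ proves (17).

**Step 2: local stability.** For a model in $\Theta$, (2) gives
$$M=\mathcal D\log g,\qquad p_0=-R'(0),\qquad p_0\sigma=-R''(0)-g(0,0).$$
Use these formulas as definitions for any $G=(g,R)\in C^2(\Delta)\times C^2[0,\tau]$ near the true pair $G^*$. For $\xi$ near $\xi^*$, equations (4) and (5) then define $q_{\xi,G}$ and $J_{\xi,G}$. Put
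$$F_{\xi,G}(u)=\int_0^u\frac{g(0,t)}{q_{\xi,G}(0,t)}\,dt,$$
$$\Psi(\xi,G)(y)=J_{\xi,G}(0,y)-\int_0^yq_{\xi,G}(z,y)F_{\xi,G}(y-z)\,dz-R(y).$$
Solutions of (4) depend smoothly on its coefficients and initial value. Hence $J_{\xi,G}\in C^1(\Delta)$ and $F_{\xi,G},\Psi\in C[0,\tau]$ are continuously differentiable functions of $(\xi,G)$. By Proposition 1, every model in $\Theta$ whose pair $(\xi,G)$ lies in this neighborhood is recovered by these formulas and satisfies $\Psi(\xi,G)=0$.

At $G=G^*$, we have $q_{\xi,G^*}(z,y)=r_\xi(y-z)q(z,y)$ with $r_\xi'/r_\xi=-\delta_\xi$, and $F_{\xi,G^*}'=f_2/r_\xi$. The calculation in (10) and (11) gives
$$\Psi(\xi,G^*)=\mathcal K\bigl(\phi_\xi+\delta_\xi\,r_\xi F_{\xi,G^*}\bigr).$$
Its derivative at $\xi^*$ in the direction $e$ is $\mathcal K(\dot\phi_e+\dot\delta_eF_2)$. This is nonzero because (7) fails and $\mathcal K$ is injective. An injective linear map on $\mathbb R^2$ is bounded below. Therefore every zero of $\Psi$ sufficiently near $(\xi^*,G^*)$ satisfies $|\xi-\xi^*|\le K\|G-G^*\|$.

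For a model with such a pair, it follows that
$$\|\tilde J-J\|_{C^1(\Delta)}+\sup|\tilde F_2-F_2|\le K\varepsilon.$$
By (1), $\sup|\tilde A-A|+\sup|\tilde B-B|\le K\varepsilon$. Given $(z,y)\in[0,\tau]^2$, choose $t$ with $\tilde A(t)+\tilde B(t)=\tilde A(z)+\tilde B(y)$. Then $\tilde J(z,y)=\tilde J(t,t)$ is within $K\varepsilon$ of $J(t,t)$. Since $\psi$ is 1-Lipschitz, $J(t,t)$ is within $K\varepsilon$ of $J(z,y)$. With (17), this proves (8) locally.

**Step 3: localization.** Take models $\theta_j\in\Theta$ with $\rho(P_{\theta_j},P_\theta)\to0$. Rescale the domains of their generators to $[0,1]$; the lengths of these domains lie in $[2\tau/L,2\tau L]$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which these lengths converge, $(\psi,A,B)$ converges in $C^3$, and $f_2$ converges uniformly.

The limit is a model equivalent to $\theta$, so it equals $\theta$. Thus the points $\xi$ of these models converge to $\xi^*$. Together with (17), this shows that Step 2 applies whenever $\rho$ is below some positive threshold. Above that threshold, (8) holds after enlarging $K$, since its left-hand side is at most $2$.

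**Step 4: the estimator.** We have $\rho(P_{\hat\theta},P_\theta)\le2\rho(P_n,P_\theta)+1/n$. This is $O_p(n^{-1/2})$, because the events defining $\rho$ form a Vapnik–Chervonenkis class. Substituting into (8) gives the rate. ∎

### A.6 Proof of Theorem 3

Formula (2) remains valid, and $q$ is positive and continuous for $0<z\le y$. As in A.1, equivalent models satisfy $\tilde q(z,y)=r(y-z)q(z,y)$ and $f_2=r\tilde f_2$ for a positive $C^1$ function $r$. Differentiating in $y$ gives
$$-r'(u)/r(u)=\tilde b(y-u,y)-b(y-u,y)\qquad(y>u>0).\tag{18}$$

Let $s_y(w)=\Pr(T_1+T_2>y\mid W=w)=E\exp\{-wA((y-T_2)_+)\}$. This is nonincreasing in $w$. The cause-specific hazard of censoring is observable, and it equals
$$\lambda(y)=B'(y)\,\frac{E[We^{-WB(y)}s_y(W)]}{E[e^{-WB(y)}s_y(W)]}.$$

Let $w_0$ be the essential infimum of $W$. The number $m(x)$ is the mean of $W$ under the weight $we^{-xw}$. Multiplying a weight by a positive nonincreasing function cannot increase the mean. Apply this at $x=B(y)$ to the functions $s_y(w)/w$ and $e^{-wA(z)}$. It shows that both $\lambda(y)/B'(y)$ and $b(z,y)/B'(y)$ lie in $[w_0,m(B(y))]$.

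Moreover, $m(x)\to w_0$ as $x\to\infty$. Indeed, for each $\epsilon>0$,
$$E[W^2e^{-xW};\,W>w_0+2\epsilon]=O(e^{-x(w_0+2\epsilon)}),$$
whereas $E[We^{-xW}]$ is at least a positive multiple of $e^{-x(w_0+\epsilon)}$. Consequently,
$$\sup_{0<z\le y}|b(z,y)-\lambda(y)|\le B'(y)\bigl(m(B(y))-w_0\bigr)\to0\qquad(y\to\infty).$$
The same holds for $\tilde b$, with the same $\lambda$. Letting $y\to\infty$ in (18) shows that $r$ is constant. Both delay densities integrate to one, so $r=1$.

It follows that $\tilde F_2=F_2$ and, by (2), that $\tilde J=J$ for $z\le y$. Then $\tilde A'(z)/A'(z)=\tilde B'(y)/B'(y)$ for all $0<z<y$, so both ratios equal a constant $c$. The diagonal gives $\tilde\psi(cx)=\psi(x)$ for all $x\ge0$. Uniqueness of Laplace transforms completes the proof. ∎

### A.7 Proof of Proposition 3

The hypothesis and (3) give $r(0)=1$ and $r'(0)=0$. Let $\xi^*$ and $\xi$ be the points of the two models. By Proposition 1,
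$$r(0)=\frac{\xi_1\xi_2^*}{\xi_1^*\xi_2},\qquad -\frac{r'(0)}{r(0)}=\xi_2-\xi_2^*.$$
Hence $\xi=\xi^*$. The models are then equal, as in Part 1 of A.3. ∎

### A.8 Proof of Proposition 4

In (9), both $q$ and $b$ depend only on $u=y-z$. Writing $p(u)$ for $p(0,u)$, we have
$$q(u)=\frac{\kappa}{(h-\beta)(1+\eta e^{\kappa u})},\qquad b(u)=-\frac{q'(u)}{q(u)}=h+h\beta u+O(u^2),$$
$$p(u)=\frac{\kappa^2}{h^2+\beta^2+2h\beta\cosh\kappa u}=1-h\beta u^2+O(u^4).$$
Take a second pair $0<\tilde\beta<\tilde h$ with $s:=\tilde h-h\ne0$ and $t:=(h\beta-\tilde h\tilde\beta)/s>0$. Near zero, define
$$r=\frac{\tilde q}{q},\quad \delta=\tilde b-b,\quad \Phi=\frac{p-\tilde p}{q},\quad F_2=-\Phi-\frac{\Phi'}{\delta},\quad \tilde F_2=\frac{F_2+\Phi}{r}.$$
Since $r'/r=-\delta$,
$$r\tilde F_2'=F_2'+\Phi'+\delta(F_2+\Phi)=F_2',$$
so $\tilde g=g$. Also, $R(y)=1-\int_0^y(p+qF_2)\,du$ and $\tilde p+\tilde q\tilde F_2=p+qF_2$, so $\tilde R=R$.

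The expansions $\Phi=-ts\,q(0)^{-1}(u^2+hu^3)+O(u^4)$ and $\delta=s(1-tu)+O(u^2)$ give
$$F_2(u)=\frac{t}{q(0)}\bigl(2u+(3h+2t+s)u^2\bigr)+O(u^3).$$
On a short window, $F_2$ and $\tilde F_2$ therefore start at zero, have positive derivatives and stay below one. We have obtained two distinct equivalent models.

By continuity, one window works for all $(\tilde h,\tilde\beta)$ in a small disc. On this disc, the map
$$(\tilde h,\tilde\beta)\mapsto\bigl(f_2(0),f_2'(0)\bigr)=\frac{2t}{q(0)}\,(1,\;3h+2t+s)$$
is a diffeomorphism onto an open set. This proves the first claim.

Along the Frank family, $h=\vartheta/(1-e^{-\vartheta})$ is strictly increasing in $\vartheta$, and $h\beta=(\vartheta/2)^2/\sinh^2(\vartheta/2)$ is strictly decreasing. Hence $t>0$ for any two distinct positive parameters, which proves the second claim. ∎
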